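# The Limits of Entropy-Coded Scalar Quantization for Distributed Mean Estimation via a Sharper Gish–Pierce Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed mean estimation algorithms such as DRIVE and EDEN rotate a vector at random, quantize its coordinates, and may then apply entropy coding. Vargaftik et al. [1] proposed equally spaced levels for this purpose and found numerically that other levels gain little. We bound the gain of every coordinate-wise quantizer, in the limit of large dimension. With three bits per coordinate, the error can be reduced by at most 0.042%, whereas the rate-distortion bound leaves room for 30%. As the budget $b$ grows, the optimal relative gain is asymptotic to $(\pi e/30)^2\,16^{-b}$, and levels on a cubic curve attain it. This follows from the first correction term to the Gish–Pierce formula for optimal entropy-constrained scalar quantization, which we derive for smooth positive densities under growth and moment conditions.

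## 1 Introduction

In Distributed Mean Estimation (DME), a Parameter Server (PS) estimates the average of $n$ clients' $d$-dimensional vectors from messages of $b$ bits per coordinate. DRIVE [2] handles $b=1$ by a random rotation, a deterministic quantizer, and a scale that removes the bias. Vargaftik et al. [1] extended it to any $b$, in work that later became EDEN [3].

When entropy coding is allowed, [1] recommends *Equal Intervals*, which rounds each rotated coordinate to the nearest multiple of a step $\Delta$. At $b=3$, a numerical search over non-uniform levels lowered the unscaled quantization error by only 0.08%. However, such a search gives no lower bound. The only lower bound in [1] comes from rate-distortion theory, and it lies about 30% below Equal Intervals.

The underlying problem is entropy-constrained scalar quantization. For a source $X$ with differential entropy $h(X)$, Gish and Pierce [4] showed that the optimal squared error is $(1+o(1))\delta$ as $b\to\infty$, where

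$$\delta=\tfrac1{12}\,e^{2h(X)}\,4^{-b},$$

and that equal intervals attain it. Proofs under weak assumptions appear in [5, 6]. These results leave the $o(1)$ term undetermined, although numerical studies have long suggested that equal intervals are very close to optimal [7, 8]. Exact solutions are known for exponential and Laplacian sources [9] and for uniform sources [10]. For the normal distribution, which is the one that arises in DME, the slope of the optimum at zero rate is known [11], and dithered equal intervals are within $\frac12\log_2\frac{\pi e}{6}\approx0.255$ bits of the rate-distortion bound at all rates [12].

We prove two results. The first is an explicit lower bound for the normal distribution that holds at every rate. It shows that a scalar quantizer with normalized error $\nu$ pays all but $0.57\nu^2$ bits of this 0.255-bit penalty.

The second determines the $o(1)$ term. For a smooth density $e^{-U}$ that satisfies the conditions of Section 4.3, the optimal squared error is

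$$\delta-\frac{9\,\mathbb E[U''(X)^2]-2\,\mathbb E[U'(X)^4]}{75}\,\delta^3+O(\delta^4).$$

There is no $\delta^2$ term. For the normal distribution the optimum is $\delta-\delta^3/25+O(\delta^4)$, while equal intervals give $\delta+O(\delta^4)$. Within our class of densities, equal intervals attain the optimal $\delta^3$ term only for $\operatorname{sech}^4$ densities. To the best of our knowledge, both the finite-rate bound and the correction term are new.

## 2 Preliminaries

**Notation:** Entropies are in nats, and the budget $b$ is in bits.

- $Z$ is a standard normal variable and $\varphi$ is its density. For this source, $\delta=\frac{\pi e}{6}4^{-b}$.
- A *quantizer* is a measurable map $Q:\mathbb R\to\mathbb R$ with countably many values. Its *cells* are the preimages of these values, and they need not be intervals.
- Given a source $X$ and a cell, $p$ is the cell's probability, and $m$ and $V$ are the conditional mean and variance of $X$ in it.
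- Summing over cells, $H(Q)=-\sum p\ln p$ and $D(Q)=\sum pV$. Thus $D(Q)$ is the squared error with the best reconstruction points.
- A *randomized quantizer* is drawn using shared randomness that is independent of $X$. Then $H$, $D$ and all expectations are also averaged over this draw. This covers dithering and the heterogeneous level sets of [1].

**Problem formulation:** For $Q$ with $\mathbb E[Q(Z)^2]<\infty$ and $\mathbb E[ZQ(Z)]\ne0$, define

$$\nu(Q)=\frac{\mathbb E[Q(Z)^2]}{\mathbb E[ZQ(Z)]^2}-1 .$$

As recalled in Section 3, this is the large-dimension error of DRIVE, and all our statements about DRIVE concern this quantity. Let $\nu^*(b)$ and $D^*(b)$ be the infima of $\nu(Q)$ and $D(Q)$ over randomized quantizers with $H(Q)\le b\ln2$. For the normal source,

$$\frac{\nu(Q)}{1+\nu(Q)}=\min_{s}\mathbb E\big[(Z-sQ(Z))^2\big]\ \ge\ D(Q),\tag{1}$$

with equality if $Q$ maps each cell to its mean. Hence $\nu^*/(1+\nu^*)=D^*$. The rate-distortion bound [16] states that $D(Q)\ge e^{-2H(Q)}$, and so $\nu^*(b)\ge1/(4^b-1)$.

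## 3 DRIVE with Equal Intervals

**Clients:** A client with input $x\neq0$ draws a uniform rotation $R$ from the shared randomness and computes $y=\sqrt d\,Rx/\|x\|_2$. It sends the entropy-coded vector $Q(y)$ and the scale $S=\|x\|_2^2/\langle Rx,Q(y)\rangle$.

**PS:** The PS computes $\hat x=S\cdot R^{-1}Q(y)$ for each client and averages the results.

For sign-symmetric $Q$, the estimate is unbiased [1], so independent rotations divide the normalized error by $n$. A single client's normalized squared error is $d\|Q(y)\|_2^2/\langle y,Q(y)\rangle^2-1$. For monotone $Q$ of at most linear growth, it tends to $\nu(Q)$ in probability as $d\to\infty$, by the law of large numbers. See [3] for a bound on its expectation.

Let $Q_\Delta$ round to the nearest multiple of $\Delta$. We write $\nu_{EI}(b)=\nu(Q_\Delta)$ for a step with $H(Q_\Delta)=b\ln2$. The following baseline uses the classical Fourier analysis of rounding [15], and is the undithered analogue of [12].

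**Lemma 1.** *For $b\ge2$, we have $\frac{\nu_{EI}}{1+\nu_{EI}}\le\delta e^{9\theta}$, where $\theta\le e^{-(\pi^2/6)(1/\delta-2)}<3\cdot10^{-7}$.*

**Proof.** Let $t=\Delta^2/12$, $\theta=e^{-\pi^2/(6t)}$ and $\xi=Q_\Delta(Z)-Z$. The Fourier series of the rounding error and of its square give

$$\mathbb E[\xi^2]=t+\frac{\Delta^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k\theta^{k^2}}{k^2}\le t,\qquad \mathbb E[Z\xi]=2\sum_{k\ge1}(-1)^k\theta^{k^2}\in[-2\theta,0].$$

Thus $\mathbb E[Q_\Delta(Z)^2]\le1+t$. Adding independent uniform noise of width $\Delta$ to $Q_\Delta(Z)$ gives differential entropy $H+\ln\Delta$ and variance at most $1+2t$. The maximum-entropy bound yields $1/\delta\le2+1/t$, which is the claimed bound on $\theta$.

Next, $\nu_{EI}=(\mathbb E[\xi^2]-\mathbb E[Z\xi]^2)/(1+\mathbb E[Z\xi])^2\le t/(1-2\theta)^2$. Bound $H$ by the cross-entropy against weights proportional to $e^{-(j\Delta)^2/(2+2t)}$, and evaluate their sum by Poisson summation. This gives

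$$2H\le\ln\tfrac{\pi e}6+\ln\big(1+\tfrac1t\big)+\tfrac{4\theta}{1-\theta}\le\ln\tfrac{\pi e}6+\ln\big(1+\tfrac1{\nu_{EI}}\big)+9\theta .\qquad\square$$

## 4 Improving on Equal Intervals

### 4.1 Reducing to Intervals

We begin with a standard reduction [13, 14].

**Lemma 2.** *Let $X$ have a density and finite variance, and let $\lambda>0$. A lower bound on $\lambda D+2H$ that holds for all partitions of $\mathbb R$ into finitely many intervals holds for all randomized quantizers.*

**Proof.** By averaging, it suffices to consider deterministic quantizers. Merging all but the first $k$ cells does not increase $H$, and it increases $D$ by an amount that vanishes as $k\to\infty$. So assume that there are finitely many cells, with probabilities $p_i>0$ and means $m_i$.

Reassign each $x$ to the first $i$ that minimizes $\lambda(x-m_i)^2-2\ln p_i$. Differences between these functions are affine, so the new cells are intervals. The expected minimum is at most the old value of $\lambda D+2H$. It is at least the new value, since means minimize squared error and entropy is at most cross-entropy. $\square$

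### 4.2 Bounding the Error for Any Bandwidth

A cell is useful if it has high probability and low variance. The next inequality limits this tradeoff. Its first-order term in $V$ is exact, yet it holds for intervals of every length. We prove it in Appendix A.

**Lemma 3.** *Under the standard normal distribution, every interval of positive length satisfies*

$$p^2\le\frac{12\,V\,\varphi(m)^2}{(1+aV)^3},\qquad\text{where } a=\frac{3+2m^2}{15}.$$

**Theorem 1.** *Every randomized quantizer $Q$ of $Z$ with finite entropy and error $\nu=\nu(Q)$ satisfies*

$$2H(Q)\ \ge\ \ln\Big(1+\frac1\nu\Big)+\ln\frac{\pi e}{6}-0.78\,\nu^2 .$$

**Proof.** For $\nu>1$ this follows from the rate-distortion bound, as $\ln(\pi e/6)<0.78$. Assume that $\nu\le1$.

For all $s>0$ and $z\ge0$,

$$\ln s-3\ln(1+zs)-s\le-1-3z+6z^2.\tag{2}$$

Indeed, the left side decreases for $s\ge1$. For $s\le1$ it is at most

$$\ln s-(1+3z)s+\tfrac32z^2\le-1-\ln(1+3z)+\tfrac32z^2\le-1-3z+6z^2.$$

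Now consider any finite partition into intervals, with entropy $H$ and distortion $D$. We have $\sum pm^2=1-D$, and $\sum pm^4\le3$ by Jensen's inequality. Therefore,

$$3\sum pa=1-0.4D,\qquad 6\sum pa^2\le0.88-0.32D.$$

Taking logarithms in Lemma 3 and averaging over the cells gives

$$-2H\le-\ln\tfrac{\pi e}6+D+\sum p\,\big(\ln V-3\ln(1+aV)\big).$$

Applying (2) with $s=V/\nu$ and $z=a\nu$, we obtain

$$2H+\lambda D\ \ge\ \ln\tfrac{\pi e}6+1-\ln\nu+\nu-0.88\nu^2,\qquad \lambda=1+\tfrac1\nu+0.4\nu-0.32\nu^2>0 .$$

By Lemma 2, this inequality also holds for $Q$. By (1), $\lambda D(Q)\le1+\frac{0.4\nu^2-0.32\nu^3}{1+\nu}$. Finally, $\nu-\ln(1+\nu)\ge\frac{\nu^2}{2(1+\nu)}$, and so

$$2H(Q)-\ln\tfrac{\pi e}6-\ln\big(1+\tfrac1\nu\big)\ \ge\ \nu^2\Big(\frac{0.1+0.32\nu}{1+\nu}-0.88\Big)\ \ge\ -0.78\nu^2.\qquad\square$$

**Corollary 1.** *If $\delta<1$ and $\nu_0=\delta/(1-\delta)$, then $\nu^*(b)\ge\nu_0\big(1-0.78\,\nu_0^2(1+\nu_0)\big)$.*

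**Proof.** Consider a quantizer within the budget that has $\nu\le\nu_0$. Theorem 1 gives $\nu/(1+\nu)\ge\delta(1-0.78\nu_0^2)$. The map $s\mapsto s/(1-s)$ is increasing and convex on $(-\infty,1)$, and its tangent at $\delta$ gives the claim. $\square$

Table 1 evaluates Lemma 1 and Corollary 1.

| #bits ($b$) | Rate-distortion bound | Our lower bound on $\nu^*$ | Upper bound on $\nu_{EI}$ | Possible gain over Equal Intervals |
|---|---|---|---|---|
| 2 | 0.066667 | 0.096844 | 0.097642 | at most 0.82% |
| 3 | 0.015873 | 0.022735 | 0.022745 | at most 0.042% |
| 4 | 0.003922 | 0.0055906 | 0.0055909 | at most 0.0025% |

Table 1: Bounds on the large-dimension error of DRIVE with entropy-coded scalar quantization.

### 4.3 Choosing the Optimal Quantization Levels

We next determine the exact gain for large $b$, for a wider class of sources. Call a density $f=e^{-U}$ on $\mathbb R$ *regular* if all its moments are finite, $U$ is smooth, and each derivative of $U$ is bounded by a polynomial. Examples include the logistic density and finite mixtures of normal densities. Define

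$$G=\tfrac15\big(U'^2+4U''\big),\qquad T(y)=y+\frac\delta2\int_0^yG(s)\,ds .$$

Our levels are the images of an equally spaced set under $T$:

$$q_j=T(j\Delta_\tau),\qquad \Delta_\tau^2=12\,\delta\,(1+\tau\delta^2),\qquad |j|\le\delta^{-\varepsilon}/\sqrt{12\delta}.\tag{3}$$

Here, $\varepsilon>0$ is a small constant that depends on $f$, and $\tau$ is tuned to meet the budget. Appendix B contains the proof of the following theorem.

**Theorem 2.** *Let $X$ have a regular density $e^{-U}$. As $b\to\infty$:*

1. *$D^*(b)=\delta-\frac1{75}\big(9\,\mathbb E[U''(X)^2]-2\,\mathbb E[U'(X)^4]\big)\,\delta^3+O(\delta^4)$.*
2. *For some $\tau=O(1)$, the quantizer $Q$ that rounds to the nearest level in (3) has $H(Q)=b\ln2$ and $D(Q)=D^*(b)+O(\delta^4)$. If $X=Z$, then also $\frac{\nu(Q)}{1+\nu(Q)}=D^*(b)+O(\delta^4)$.*
3. *Every partition into equal intervals with entropy $b\ln2$ has*
$$D=D^*(b)+\tfrac1{50}\operatorname{Var}\big(U'(X)^2+4U''(X)\big)\,\delta^3+O(\delta^4).$$

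**Corollary 2.** *As $b\to\infty$,*

$$\frac{\nu^*(b)}{\nu_{EI}(b)}=1-\Big(\frac{\pi e}{30}\Big)^2\,16^{-b}+O(64^{-b}).$$

*The same expansion holds with $\nu^*(b)$ replaced by the error of the sign-symmetric level set (3), with $\tau$ as in Theorem 2.*

**Proof.** Here $U'(z)=z$ and $U''=1$, so $D^*=\delta-\delta^3/25+O(\delta^4)$. By Part 3 and (1), $\nu_{EI}/(1+\nu_{EI})\ge\delta-O(\delta^4)$, and Lemma 1 gives the matching upper bound. The ratio is thus $1-\delta^2/25+O(\delta^3)$. Part 2 gives the last claim. $\square$

**Corollary 3.** *For a regular density, equal intervals attain $D^*(b)+O(\delta^4)$ if and only if $f(x)\propto\operatorname{sech}^4(\kappa(x-x_0))$ for some $\kappa>0$ and $x_0$.*

**Proof.** By Part 3, the condition is that $U'^2+4U''$ is constant. Its mean is $5\,\mathbb E[U'^2]>0$, so write the constant as $16\kappa^2$. The condition then reads $(e^{U/4})''=\kappa^2e^{U/4}$. The positive solutions for which $e^{-U}$ is integrable are the multiples of $\cosh(\kappa(x-x_0))$. $\square$

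**Implementation notes:** For the normal distribution, $T(y)=(1+\frac{2\delta}5)y+\frac{\delta}{30}y^3$. The set (3) uses nearest-level rounding, so it fits the algorithm of [1] unchanged. For $b=3$ and $\tau=0$, the first five values of $T(j\Delta_\tau)$ are $0.521,\ 1.043,\ 1.566,\ 2.091,\ 2.619$. The numerical search in [1] found $0.522,\ 1.043,\ 1.567,\ 2.091,\ 2.617$.

## 5 Conclusions and Future Work

We showed that Equal Intervals is suboptimal for all large budgets and found the leading term of its loss. We also showed that, for large dimension and $b\ge2$, no entropy-coded scalar quantizer lowers its error by as much as 1%. A substantial improvement must therefore change more than the scalar quantizer, for example by quantizing coordinates jointly.

Several gaps remain. First, Theorem 1 has the constant $0.78$, while the asymptotically sharp constant is $1/25$, and the theorem is weak for $b\le1$. Second, we do not bound the additional effects of a finite dimension. Finally, Theorem 2 excludes densities with jumps or kinks, for which the correction may have a different order.

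## A Interval inequality proof

**Lemma 3.** *Under the standard normal distribution, every interval of positive length satisfies $p^2\le12V\varphi(m)^2(1+aV)^{-3}$, where $a=(3+2m^2)/15$.*

**Proof.** By symmetry and by taking limits, we may assume that $m\ge0$ and that the interval is bounded. Write it as $[m-\alpha,m+\beta]$, and let $Y$ be $Z-m$ conditioned on the interval. Define

$$W(y)=(\beta-y)(\alpha+y),\qquad \sigma=\beta-\alpha,\qquad \mu_k=\mathbb E[Y^k],\qquad M_k=\mathbb E[W(Y)Y^k].$$

Expanding $W$ gives $M_0=\alpha\beta-V>0$, $M_1=\sigma V-\mu_3$ and $M_2=\alpha\beta V+\sigma\mu_3-\mu_4$.

*Identities.* If $\psi$ vanishes at $-\alpha$ and $\beta$, integration by parts (Stein's identity) gives $\mathbb E[\psi'(Y)]=\mathbb E[(m+Y)\psi(Y)]$. Take $\psi(y)=W(y)y^k$ for $k=0,1,2,3$ and use the expansions above:

$$\begin{aligned}
\sigma&=mM_0+M_1, & M_0-2V&=mM_1+M_2,\\
4M_1&=\sigma V+mM_2+M_3,\qquad & 5M_2&=2V(M_0+V)+\sigma\mu_3+mM_3+M_4 .
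\end{aligned}\tag{4}$$

*Signs.* We claim that $\sigma,M_1,\mu_3,M_3\ge0$. The midpoint $c$ of the interval is nonnegative because $m\ge0$. The variable $u=Y+m-c$ has density proportional to $e^{-cu-u^2/2}$ on a symmetric interval. Its conditional mean given $|u|$ is $-|u|\tanh(c|u|)$, which is nonpositive and nonincreasing in $|u|$. Thus $\sigma=-2\,\mathbb E[u]\ge0$. Since $W(Y)=(\alpha+\beta)^2/4-u^2$ also decreases in $|u|$, Chebyshev's association inequality gives $M_1=\operatorname{Cov}(W(Y),u)\ge0$.

For the third moments, suppose that $\rho(y)-\rho(-y)$ is nonpositive on $(0,y_0)$ and nonnegative on $(y_0,\infty)$, for some $y_0\ge0$. Then

$$\int y^3\rho(y)\,dy\ \ge\ y_0^2\int y\rho(y)\,dy .$$

We apply this to the density of $Y$ and to its product with $W$. In both cases $\rho(-y)=0$ for $y>\alpha$. On $(0,\alpha)$, the respective values of $\ln(\rho(y)/\rho(-y))$ are

$$-2my\qquad\text{and}\qquad-2my+2\operatorname{artanh}(y/\alpha)-2\operatorname{artanh}(y/\beta).$$

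Both vanish at $0$, and both are convex since $\alpha\le\beta$. So the sign condition holds. As $\mathbb E[Y]=0$ and $M_1\ge0$, we get $\mu_3\ge0$ and $M_3\ge0$.

*A bound on $M_0$.* Dropping nonnegative terms in (4) gives, in turn,

$$M_2\ge\tfrac25V(M_0+V),\qquad \sigma\ge mM_0,\qquad M_1\ge\tfrac1{20}mV(7M_0+2V).$$

Substitute these bounds into the second identity. With $a'=(4+m^2)/20\le a$, we obtain

$$M_0-2V\ \ge\ \tfrac V{20}\big((8+7m^2)M_0+(8+2m^2)V\big)=3aVM_0-a'V(M_0-2V).$$

In particular $M_0\ge2V$, so $(M_0-2V)(1+aV)\ge3aVM_0$. Equivalently,

$$\frac2{M_0}\le\frac1V-\frac{3a}{1+aV}.\tag{5}$$

*Integration.* Shrink the interval to the point $m$ while keeping its mean fixed. This is a smooth one-parameter family, along which $\alpha\varphi(m-\alpha)\,d\alpha=\beta\varphi(m+\beta)\,d\beta$. Call this common value $ds$. Then $dp=(1/\alpha+1/\beta)\,ds$ and $d(pV)=(\alpha+\beta)\,ds$, so

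$$p\,dV=(\alpha\beta-V)\,dp=M_0\,dp .$$

We may therefore parametrize the family by $V$, and $d(\ln p^2)/dV=2/M_0$. By (5), $p^2(1+aV)^3/V$ is nonincreasing in $V$. Its limit as $V\to0$ is $12\varphi(m)^2$. $\square$

## B Optimal expansion proof

We prove Theorem 2 by analyzing a Lagrangian with a parameter $\eta\to0$, which we finally set to $\delta$.

**Conventions:** We write $\tilde O(s)$ for a quantity bounded by $s$ times a fixed polynomial in $|c|$, where $c$ is the cell midpoint or point under discussion. Averaging over cells of width at most $1$ turns $\tilde O(\eta^k)$ into $O(\eta^k)$.

Let $L=\eta^{-\varepsilon}$. We take $\varepsilon$ so small that each of the finitely many polynomial bounds used below is $o(\eta^{-1/4})$ on $[-2L,2L]$. A quantity is *negligible* if it is $O(\eta^k)$ for all $k$. The event $|X|>L/2$ has negligible probability. By Cauchy–Schwarz, any event of negligible probability contributes negligibly to the expectation of a polynomially bounded function.

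Using integration by parts, define

$$J=\mathbb E[U'^2]=\mathbb E[U''],\qquad A=\mathbb E[U''^2],\qquad B=\mathbb E[U'^2U'']=\tfrac13\mathbb E[U'^4].$$

Then $\mathbb E[G]=J$ and $\mathbb E[G^2]=(16A+11B)/25$.

For a cell $I$, let $\mathbb E_I$ denote conditional expectation. Let $h_I=\ln p+\mathbb E_I[U]$ be the conditional differential entropy, and define the cell's cost as $K=V/\eta-2h_I+\ln(12\eta)-1$. The total cost is

$$\Lambda(Q)=\sum pK=\frac{D(Q)}\eta+2H(Q)-2h(X)+\ln(12\eta)-1.\tag{6}$$

Finally, let $\zeta(r)=r-1-\ln r$.

**Step 1: The cost of one cell.** Let $I$ be an interval with midpoint $c$ and width $w$, such that $r=w^2/(12\eta)\in[\frac1{60},27]$. Given $I$, the variable $(X-c)/w$ has density proportional to $e^{U(c)-U(c+wy)}$ on $[-\frac12,\frac12]$.

Its variance and entropy are smooth functions of $w$. They are even, because negating $w$ reflects $y$. For $|w|\le1$, their derivatives in $w$ are polynomially bounded in $c$. The same is true of $\mathbb E_I[F]$ for smooth $F$ with polynomially bounded derivatives. Taylor's theorem, with $\int y^2\,dy=\frac1{12}$ and $\int y^4\,dy=\frac1{80}$, gives

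$$\begin{aligned}
V&=\tfrac{w^2}{12}\Big(1-w^2\big(\tfrac{U'^2}{20}+\tfrac{U''}{30}\big)+w^4P_1+\tilde O(w^6)\Big),\\
2h_I&=\ln w^2-\tfrac{w^2}{12}U'^2+w^4P_2+\tilde O(w^6),\\
\mathbb E_I[F]&=F+\tfrac{w^2}{24}\big(F''-2U'F'\big)+\tilde O(w^4).
\end{aligned}\tag{7}$$

The right sides are evaluated at $c$. The terms $P_1,P_2$ are polynomials in the derivatives of $U$, and we will not need their form. It follows that

$$K=\zeta(r)+\eta\,k_1(c,r)+\eta^2k_2(c,r)+\tilde O(\eta^3),\qquad k_1=rU'^2-\tfrac{r^2}5\big(3U'^2+2U''\big),$$

where $k_2$ is a polynomial in $r$ and the derivatives of $U$. Observe that $\partial_rk_1(c,1)=-G(c)$.

Expand $k_1$ and $k_2$ around $r=1$. Then use the last line of (7), with $w^2=12\eta+12\eta(r-1)$, to replace $k_1(c,1)$ and $k_2(c,1)$ by cell averages. Errors of size $\eta^2|r-1|$ are at most $\eta(r-1)^2+\eta^3$. We obtain polynomially bounded functions $F_1,F_2$, depending only on $f$, such that

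$$K=\mathbb E_I[\eta F_1+\eta^2F_2]+\zeta(r)-\eta\,G(c)(r-1)+\tilde O\big(\eta(r-1)^2+\eta^3\big).\tag{8}$$

The first term averages to $C(\eta)=\mathbb E[\eta F_1+\eta^2F_2]$, whatever the partition.

**Step 2: A lower bound for all quantizers.** We show that

$$\Lambda(Q)\ge C(\eta)-\tfrac12\eta^2\,\mathbb E[G^2]-O(\eta^3),\tag{9}$$

uniformly in $Q$. By Lemma 2, we may assume that $Q$ has finitely many cells, all intervals. Let $\Psi=\eta F_1+\eta^2F_2-\frac12\eta^2G^2$. The maximum-entropy bound $2h_I\le\ln(2\pi eV)$ gives $K\ge\zeta(V/\eta)-1$ for every cell. We bound $\sum p\,(K-\mathbb E_I[\Psi])$ from below on three groups of cells.

*Cells with $|m|>L$.* Their total probability is negligible, since $\sum p|m|^k\le\mathbb E|X|^k$ for all $k\ge1$. As $K\ge-1$, their contribution is bounded below by a negligible quantity.

*Other cells with $V/\eta\notin[\frac1{20},5]$.* Here $\zeta(V/\eta)\ge2$, so $K\ge1\ge\mathbb E_I[\Psi-\Psi^4]$. They contribute at least $-\mathbb E[\Psi^4]=-O(\eta^4)$.

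*The remaining cells.* Within distance $\eta^{1/4}$ of $m$, we have $\frac12\le f/f(m)\le2$. By Chebyshev's inequality, three quarters of the cell's mass lies within $2\sqrt V$ of $m$, so $\frac34p\le8f(m)\sqrt V$. If the cell extends a distance $\ell\le\eta^{1/4}$ to one side of $m$, then $pV\ge f(m)\ell^3/6$. Together these give $\ell\le4\sqrt V$, which is smaller than $\eta^{1/4}$. Thus $w\le8\sqrt V$. Since always $w\ge2\sqrt V$, we have $r\in[\frac1{60},27]$, and (8) applies.

On this range, $\zeta(r)\ge\gamma(r-1)^2$ for a constant $\gamma>0$. The term $\tilde O(\eta(r-1)^2)$ is at most $\frac\gamma2(r-1)^2$ in absolute value. Hence

$$\zeta(r)-\eta\,G(c)(r-1)+\tilde O\big(\eta(r-1)^2\big)$$

is nonnegative unless $|r-1|\le2\eta|G(c)|/\gamma$. In the latter case it equals $\frac12(r-1)^2-\eta G(c)(r-1)+\tilde O(\eta^3)$. In both cases it is at least $-\frac12\eta^2G(c)^2-\tilde O(\eta^3)$. As $G(c)^2=\mathbb E_I[G^2]+\tilde O(\eta)$, we get $K\ge\mathbb E_I[\Psi]-\tilde O(\eta^3)$.

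Summing over the three groups proves (9).

**Step 3: Nearly equal intervals.** Consider a partition with *inner* cells that cover $[-L/2,L/2]$ and lie in $[-2L,2L]$. Suppose that they are intervals with $r=1+\eta\,\Gamma(c)+\tilde O(\eta^2)$, where $\Gamma$ is either a constant or $G$. Suppose also that the other cells contribute negligibly to $H$. Their contribution to $D$ is at most $\mathbb E[X^2;|X|>L/2]$, so it is negligible too. Then (8) and (7) give, respectively,

$$\Lambda=C(\eta)+\eta^2\,\mathbb E\big[\tfrac12\Gamma^2-G\Gamma\big]+O(\eta^3),\tag{10}$$

$$2H=2h(X)-\ln(12\eta)+\eta J-\sum_{\text{inner}}p\,(r-1)+O(\eta^2).\tag{11}$$

The condition on $H$ holds if there are only two outer cells. It also holds for equal intervals of width $\Theta(\sqrt\eta)$, uniformly in their offset, because $-p\ln p\le\sqrt p$ and $p=O(|c|^{-k})$ for all $k$.

**Step 4: The value of $C(\eta)$.** Use equal intervals of width $\Delta=\sqrt{12\eta}$ with a uniformly random offset. By (10) with $\Gamma=0$, their cost is $C(\eta)+O(\eta^3)$. We now compute this cost directly.

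The midpoint of the cell of $X$ is $X+u$, where $u$ is uniform on $[-\frac\Delta2,\frac\Delta2]$ and independent of $X$. Let $g(y)=\mathbb E[f(y-u)]$ and $N(y)=\mathbb E[uf(y-u)]$. Then

$$H=-\int g\ln g-\ln\Delta,\qquad D=\eta-\int N^2/g .$$

As in Step 3, the region $|y|>L$ contributes negligibly. For $|y|\le L$, the moments $\mathbb E[u^2]=\eta$ and $\mathbb E[u^4]=\frac95\eta^2$ give

$$g=f+\tfrac\eta2f''+\tfrac{3\eta^2}{40}f''''+f\,\tilde O(\eta^3),\qquad N=-\eta f'-\tfrac{3\eta^2}{10}f'''+f\,\tilde O(\eta^3).$$

Consequently,

$$\begin{aligned}
-g\ln g&=fU+(g-f)(U-1)-\tfrac{\eta^2}8\,\tfrac{f''^2}f+f\,\tilde O(\eta^3),\\
N^2/g&=\eta^2\,\tfrac{f'^2}f+\eta^3\Big(\tfrac35\,\tfrac{f'f'''}f-\tfrac12\,U'^2f''\Big)+f\,\tilde O(\eta^4).
\end{aligned}$$

Using $f''=(U'^2-U'')f$ and integrating by parts,

$$\int f''U=J,\qquad\int f''''U=\int\frac{f'f'''}f=B-A,\qquad\int\frac{f''^2}f=A+B,\qquad\int U'^2f''=2B.$$

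Therefore,

$$\begin{aligned}
2H+\ln(12\eta)-2h(X)&=\eta J-\tfrac1{10}(4A+B)\,\eta^2+O(\eta^3),\\
D/\eta-1&=-\eta J+\tfrac15(3A+2B)\,\eta^2+O(\eta^3).
\end{aligned}$$

Adding the two lines yields

$$C(\eta)=\tfrac1{10}(2A+3B)\,\eta^2+O(\eta^3).\tag{12}$$

**Step 5: Meeting the budget.** Set $\eta=\delta$, so that (6) reads $\Lambda(Q)=D(Q)/\delta-1+2(H(Q)-b\ln2)$. By (9) and (12), every quantizer within the budget satisfies

$$\frac{D(Q)}\delta-1\ \ge\ \Big(\frac{2A+3B}{10}-\frac{16A+11B}{50}\Big)\delta^2-O(\delta^3)=-\frac{3A-2B}{25}\,\delta^2-O(\delta^3).\tag{13}$$

Now round to the nearest level in (3). The levels are increasing for small $\delta$. The two extreme cells are outer, and every other cell has

$$w=\tfrac12(q_{j+1}-q_{j-1}),\qquad c=q_j+\tfrac14(q_{j+1}-2q_j+q_{j-1}).$$

Since $T'=1+\frac\delta2G$ and $T'',T'''=\tilde O(\delta)$, this gives

$$c=q_j+\tilde O(\delta^2),\qquad r=1+\delta\,G(c)+\tau\delta^2+\tilde O(\delta^2),$$

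uniformly for $|\tau|\le1/\delta$. The derivation of (11) uses only $r-1=\tilde O(\delta)$. Since $\mathbb E[G]=J$, it gives

$$2(H-b\ln2)=-\tau\delta^2+O(\delta^2)$$

uniformly in the same range. The entropy is continuous in $\tau$, so it equals $b\ln2$ for some $\tau=O(1)$. For this $\tau$, (10) with $\Gamma=G$ shows that (13) holds with equality up to $O(\delta^3)$. As $B=\frac13\mathbb E[U'^4]$, this proves Part 1 and the first claim of Part 2.

If $X=Z$, the last line of (7) with $F(x)=x$ gives $m=(1-\delta)q_j+\tilde O(\delta^2)$ on the inner cells. Hence $\mathbb E[(Z-(1-\delta)Q(Z))^2]=D(Q)+O(\delta^4)$, and (1) completes Part 2.

Finally, consider equal intervals of width $\Delta$ and entropy $b\ln2$, and let $t=\Delta^2/12$. The maximum-entropy argument in Lemma 1 shows that $t\to0$ as $b\to\infty$. Applying (11) with $\eta=t$ gives $\delta=t(1-tJ+O(t^2))$. So for $\eta=\delta$ the cells have $r=1+\delta J+O(\delta^2)$, and (10) applies with $\Gamma=J$. The resulting cost exceeds the cost for $\Gamma=G$ by

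$$\tfrac12\delta^2\big(\mathbb E[G^2]-J^2\big)+O(\delta^3)=\tfrac1{50}\operatorname{Var}\big(U'^2+4U''\big)\,\delta^2+O(\delta^3).$$

Multiplying by $\delta$ proves Part 3. $\square$
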